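# Two-Parameter Proof Schemata, Universal Hydras and Herbrand Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Leitsch, Lolić and Mahler showed that a proof schema with one proof symbol and two parameters proves the 2-Hydra statement, which is unprovable in $\mathsf{LKID}$. We determine how far schemata of this shape reach. We construct a two-headed Hydra in which a single rule lets a head grow, by a constant $v$, and all other data are fixed. The set of $v$ for which its termination statement has a proof schema is $\Pi^0_2$-complete. Hence cut-free schemata with one symbol and two parameters prove statements beyond any given sound, recursively enumerable calculus, including $\mathsf{CLKID}^\omega$. Their end-sequents can require Herbrand sequents whose worst-case size exceeds any prescribed computable function. With one parameter, or with two parameters and no increments in recursive calls, the termination criterion for schemata is decidable and Herbrand systems have polynomial size. Our Hydra compares its two heads; without comparisons, the termination problem still contains the Collatz conjecture.

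## 1 Introduction

An inductive argument can be analyzed by unfolding it into one first-order proof for each value of its parameters. A proof schema is a recursive program that performs this unfolding. If its end-sequent is skolemized and its cuts are quantifier-free, the same recursion computes the Herbrand instances of the unfolded proofs. The admitted form of recursion therefore governs both the strength of the formalism and the size of the information extracted.

Schemata based on primitive recursion simulate primitive recursive arithmetic [9], and a variant with quantification over parameters captures Peano arithmetic [6]. A more liberal recursion is given by point transition systems, which were used for refutations in [5]. Leitsch, Lolić and Mahler [10] base proof schemata on *canonic* point transition systems, whose recursive calls decrease in some well-founded ordering of the arguments. Their main example is the 2-Hydra statement of Berardi and Tatsuta [2], which is provable in the cyclic calculus $\mathsf{CLKID}^\omega$ but not in $\mathsf{LKID}$. Its schema has one proof symbol, two parameters and at most one call in each case. The maximum of the parameters decreases, so its Herbrand system has linear size. The statement becomes provable in $\mathsf{LKID}$ once an order predicate is added [2].

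In this paper we show that schemata of the same shape are as complex as arbitrary ones. We construct a Hydra with the rules

$$
\begin{aligned}
x>y\land y\ge 2g &: \quad (x,y)\mapsto (x+v,\ y-2g),\\
x\le y\land x\ge 36g &: \quad (x,y)\mapsto (x-36g,\ y-12g),
\end{aligned}
$$

and a finite table of further rules. These apply when the shorter head is almost exhausted, and replace both heads by possibly shortened copies of the longer one. The number $g$ and the table are fixed. By varying $v$ alone, we obtain a $\Pi^0_2$-complete canonicity problem, separations from all sound recursively enumerable calculi, and arbitrary computable lower bounds on worst-case Herbrand complexity.

Undecidability of *termination* for two parameters and many labels is a classical fact about counter machines. It does not settle canonicity, because the ordering may not depend on the labels. A program that moves units from $x$ to $y$ at one label and moves them back at a mutually recursive label is already non-canonic. A third parameter could hold the control state. With only two, the conditions distinguish just two regions away from the axes and the diagonal, and the whole computation has to be carried out with these.

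The closest earlier results concern iterated maps. Conway [7] proved undecidability for generalized Collatz functions, and Kurtz and Simon [8] proved $\Pi^0_2$-completeness; these functions may use arbitrarily many multipliers. Ben-Amram [1] proved $\Pi^0_2$-completeness of mortality for piecewise affine maps of $\mathbb Z^2$, and studied restrictions on the coefficients and on the number of pieces. Our maps are confined to one quadrant, have unit coefficients, and share one fixed partition. Recent undecidability results for single-path loops [12, 13] use general linear constraints in many variables. We borrow prime-power coding and multiplication by repeated transfer from Minsky [11], and restarting with a growing time limit from [8]. We add a simulation by two multipliers, one of which holds the program, and an encoding of the control state that also terminates on positions coding no configuration.

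In Section 2 we recall proof schemata and relate Hydras to Herbrand complexity. Section 3 contains the construction, and Section 4 derives the lower bounds. In Section 5 we show that the second parameter and the growing rule are both necessary.

## 2 Proof Schemata and Hydras

### 2.1 Point Transition Systems

We follow [10, Section 2]. The set $T_0$ consists of the terms built from parameters, $0$, the successor $s$ and the predecessor $p$, where $p(0)=0$. We write $x+i$ for $s^i(x)$ and $x-i$ for $p^i(x)$. A *condition* is a Boolean combination of comparisons of a term $x+i$ with a numeral or with a term $y+j$. The natural numbers with these operations and comparisons form the standard structure $\mathfrak N$.

A *point transition system* has finitely many labels, each with a tuple of parameters. Every label other than an end label has a finite partition into conditions. Every condition has a finite set of *calls*, each consisting of a label and a tuple of terms in $T_0$. A call from $\delta$ to $\delta'$ is *recursive* if $\delta$ can be reached from $\delta'$ in the call graph.

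The system is *canonic* if there is a Noetherian ordering of tuples of numbers in which the arguments of each recursive call are smaller than those of the caller whenever the condition of the call holds [10, Definitions 2.13 and 2.14].

**Definition 2.1 (call relation).** For tuples of numbers, write $\vec a\Rightarrow\vec b$ if some label, at arguments $\vec a$, makes a recursive call with arguments $\vec b$.

**Proposition 2.1.** *A point transition system is canonic iff $\Rightarrow$ has no infinite path. This is a $\Pi^0_2$ property.*

*Proof.* A Noetherian ordering as above excludes infinite paths. Conversely, suppose there is no infinite path. Since $\Rightarrow$ is finitely branching, König's lemma gives a longest path from each tuple, and we order tuples by its length. The property thus says that for every tuple there is a bound on the length of the paths from it. A proposed bound can be checked effectively. ∎

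A *semi-proof schema* assigns to each of its proof symbols a sequent and, for each condition $C$ of a partition, a derivation of that sequent. The leaves are logical or equality axioms, atomic arithmetical sequents that hold under $C$, and calls of proof symbols. Forgetting the derivations leaves a point transition system. If this system is canonic, we have a *proof schema*.

Under every parameter assignment, a proof schema evaluates to an $\mathbf{LK}$-proof of the corresponding instance of its end-sequent [10, Theorem 2.2]. In particular, that instance is true in every expansion of $\mathfrak N$.

### 2.2 Hydra Schemata

**Definition 2.2 (2-Hydra).** A *2-Hydra* $H$ is a list of rules
$$C_i:(t_i,t_i'),\qquad 1\le i\le\alpha,$$
where the $C_i$ are pairwise exclusive conditions and $t_i,t_i'\in T_0$, all in the parameters $x,y$. Put $C_0=\neg C_1\land\dots\land\neg C_\alpha$.

A *position* is a pair $z\in\mathbb N^2$, and $|z|$ is its larger coordinate. The *play* from $z$ applies the rules until it reaches a position satisfying $C_0$. Its number of positions, counted with repetitions, is $\mathrm{len}_H(z)\le\infty$. We say that $H$ *terminates* if all plays are finite.

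**Example 2.1.** The Hydra of [2], in the form used in [10], has the rules
$$x>0\land y>1:(x-1,y-2),\qquad x=0\land y>1:(y-1,y-2),\qquad x>1\land y=0:(x-1,x-2).$$

**Definition 2.3 (Hydra schema).** Let $P$ be a binary predicate symbol. Let $\Gamma_H$ consist of the universal closures of
$$C_0\to P(x,y)\qquad\text{and}\qquad C_i\to\bigl(P(t_i,t_i')\to P(x,y)\bigr)\quad(1\le i\le\alpha).$$
The *Hydra statement* $S_H$ is the sequent $\Gamma_H\vdash P(x,y)$. The semi-proof schema $\mathbf P_H$ has one symbol $\rho(x,y)$, with sequent $S_H$ and partition $C_0,\dots,C_\alpha$.

Under $C_i$, the sequent $\vdash C_i$ has a cut-free propositional derivation from the admitted arithmetical axioms. For $i\ge1$, apply $\to_l$ to the call $\rho(t_i,t_i')$ and the axiom $P(x,y)\vdash P(x,y)$. Apply $\to_l$ again, with $\vdash C_i$, and then $\forall_l$ twice and a contraction. For $i=0$, omit the call and finish by weakening.

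Thus $\mathbf P_H$ is cut-free, and its call relation is the relation of one move in $H$.

**Definition 2.4 (Herbrand complexity).** $\mathrm{HC}_H(z)$ is the least number of numeral instances of formulas in $\Gamma_H$ that together imply $P(z)$ in every expansion of $\mathfrak N$. It is $\infty$ if no finite set does.

Every Herbrand sequent of $\Gamma_H\vdash P(z)$, modulo equality or modulo true arithmetic, has at least $\mathrm{HC}_H(z)$ instances. To see this, interpret any additional symbols arbitrarily and evaluate the instantiating terms in $\mathfrak N$.

**Proposition 2.2.** *For every 2-Hydra, $\mathrm{HC}_H(z)=\mathrm{len}_H(z)$. Moreover, the following are equivalent:*

1. *$H$ terminates.*
2. *$\mathbf P_H$ is a proof schema.*
3. *$S_H$ has a proof schema, with any number of parameters and arbitrary cuts.*
4. *All numeral instances of $S_H$ are true in all expansions of $\mathfrak N$.*

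*Proof.* Let $z=w_0,w_1,\dots$ be a play. Let $I_j$ be the instance at $w_j$ of the formula whose condition holds at $w_j$.

If the play is finite, its positions are distinct, and the $I_j$ together imply $P(z)$. Interpret $P$ as false exactly on $w_0,\dots,w_j$. Then $P(z)$ is false and all instances other than $I_j$ are true. So every $I_j$ is needed.

If the play is infinite, interpret $P$ as false exactly on its positions. This satisfies $\Gamma_H$ and falsifies $P(z)$. We obtain the equality and the implication from 4 to 1. Proposition 2.1 shows that 1 implies 2. Trivially 2 implies 3, and 3 implies 4 by soundness. ∎

## 3 From Register Machines to Hydras

Let $\varphi_0,\varphi_1,\dots$ be a standard enumeration of the partial computable functions. This section proves the following theorem.

**Theorem 3.1.** *There are 2-Hydras $H_v$ for $v\in\mathbb N$, a computable sequence of numbers $v_e$, and a computable sequence of positions $z_m$ with $|z_0|<|z_1|<\cdots$, such that:*

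1. *The $H_v$ differ only in one term $x+v$. All other terms on the right-hand sides of rules have the form $x-i$ or $y-i$. The parameters are compared with each other only by $x>y$ and its negation.*
2. *$H_{v_e}$ terminates iff $\varphi_e$ is total.*
3. *The play of $H_{v_e}$ from $z_m$ is finite iff $\varphi_e(m)$ is defined. In that case its length is at least $\varphi_e(m)$.*

The construction has three steps. Step 1 makes a register machine behave well from arbitrary configurations. Step 2 replaces it by a machine with one register and two multipliers. Step 3 assigns one multiplier to each side of the diagonal.

### 3.1 Step 1: Restarting

We use register machines with three kinds of instruction: increment a register; test a register, decrement it if it is positive, and branch on the outcome; halt. Fix a universal machine $\mathcal U$ [11]. Started with $R_1=e$, $R_2=m$ and zero elsewhere, it halts iff $\varphi_e(m)$ is defined, and leaves this value in $R_3$. It then takes at least $\varphi_e(m)$ steps.

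The machine $\mathcal K_e$ has four more registers $X,Y,T,Z$ and one *special instruction*, which adds $e+2$ to $R_1$. Its program is as follows.

1. Clear all registers except $X$ and $Y$, and increment $Y$.
2. Copy $X$ to $R_2$ and $Y$ to $T$, using $Z$ to restore $X$ and $Y$.
3. Execute the special instruction and decrement $R_1$ twice.
4. Run $\mathcal U$. Before each of its instructions, return to line 1 if $T=0$, and decrement $T$ otherwise. Halt if $\mathcal U$ halts.

Only the effect of the special instruction depends on $e$.

**Lemma 3.1.** *If $\varphi_e$ is total, $\mathcal K_e$ halts from every configuration. Started at line 1 with $X=m$, it halts iff $\varphi_e(m)$ is defined, and then takes at least $\varphi_e(m)$ steps.*

*Proof.* Each loop in lines 1 and 2 counts a register down to zero, and line 4 counts down $T$. So every run halts or reaches the beginning of line 1. From there, $\mathcal U$ is run repeatedly on the same input $(e,X)$, with time limits tending to infinity. Both claims follow. ∎

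### 3.2 Step 2: Two Multipliers

**Definition 3.1 (two-multiplier machine).** A *two-multiplier machine* $\mathcal M$ consists of a finite set of states $Q=Q_A\sqcup Q_B$, a map $\tau_A:Q_A\to Q$, and a partial map $\tau_B:Q_B\times\mathbb Z/12\to Q$. For odd $c\ge3$, the machine $\mathcal M_c$ acts on configurations $(q,n)$ with $n\ge1$:

- **A-step.** If $q\in Q_A$ and $2\mid n$, it moves to $(\tau_A(q),\,cn/2)$.
- **B-step.** If $q\in Q_B$ and $3\mid n$, it moves to $(\tau_B(q,n'\bmod 12),\,n')$, where $n'=2n/3$, provided this state is defined.

In all other cases it halts.

**Lemma 3.2.** *There are a two-multiplier machine $\mathcal M$, a state $q_*$, a computable sequence of odd numbers $c_e\ge3$, and a computable strictly increasing sequence $n_m$ with the following properties. If $\varphi_e$ is total, $\mathcal M_{c_e}$ halts from every configuration. From $(q_*,n_m)$ it halts iff $\varphi_e(m)$ is defined, and then takes at least $\varphi_e(m)$ steps.*

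*Proof.* List all registers of $\mathcal K_e$ as $R_1,\dots,R_r$. Let $\pi_1=2,\pi_2,\dots,\pi_r$ be the first $r$ primes, and let $D$ be their product. Every integer $J\ge1$ *codes* register contents: $R_i$ is the exponent of $\pi_i$ in $J$. Other prime factors are ignored.

*The multiplier.* Since $3(D/2)^2$ is odd, we can compute $t\ge0$ with
$$1+3(D/2)^2\,t\equiv 2^e\pmod{2^{e+1}}.$$
Put
$$u=2+D^2t,\qquad c_e=3^u,\qquad \mu(d,k)=du+k(u-1).$$
Then $\mu(d,k)\equiv 2d+k\pmod{D^2}$.

For a non-halting instruction $\ell$ and a code $J$, let $\ell'$ be the next instruction and choose $d,k\ge1$ as follows.

| Instruction $\ell$ | $d$ | $k$ | $\mu(d,k)\bmod D^2$ |
|---|---|---|---|
| increment $R_i$ | $1$ | $D^2+\pi_i-2$ | $\pi_i$ |
| test $R_i$, where $\pi_i\mid J$ | $\pi_i$ | $D^2+1-2\pi_i$ | $1$ |
| test $R_i$, where $\pi_i\nmid J$ | $1$ | $D^2-1$ | $1$ |
| special | $1$ | $2$ | $4$ |

In every case $d\mid J$, and
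$$J'=\frac Jd\,\mu(d,k)\tag{1}$$
codes the register contents after the instruction. In the first three rows this is read off the last column. In the fourth row,
$$\mu(1,2)=3u-2=4\bigl(1+3(D/2)^2t\bigr)$$
contains the factor $2$ exactly $e+2$ times and is divisible by no other $\pi_i$.

The triple $(d,k,\ell')$ depends only on $\ell$ and $J\bmod D$. In particular, it does not depend on $e$.

*The states.* Let $a$ and $b$ be the exponents of $2$ and $3$ in $n$. The steps of $\mathcal M_{c_e}$ act on them by
$$A:(a,b)\mapsto(a-1,b+u),\qquad B:(a,b)\mapsto(a+1,b-1).$$
After a B-step, the residue modulo $12$ tells whether $b\ge1$ and whether $a\ge2$. We give $\mathcal M$ two groups of states.

- *Reading states* $[\ell,i]\in Q_B$, for instructions $\ell$ and $i\in\mathbb Z/D$. If $\ell$ is the halting instruction, no next state is defined. Otherwise, if $b\ge1$ after the step, the next state is $[\ell,i+1]$. If $b=0$ after the step, the machine enters the writing loop for the triple $(d,k,\ell')$ determined by $\ell$ and the residue $i+1$.
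- *Writing loops*, one for each such triple. The loop has $d+2k$ states and performs the steps $A^d(AB)^k$, read from left to right. After its last step it starts again if $a\ge2$, and goes to $[\ell',0]$ otherwise.

*The simulation.* Call a configuration *regular* if its state is $[\ell,0]$ and $(a,b)=(1,J)$ with $J\ge1$. It represents instruction $\ell$ with the register contents coded by $J$. If $\ell$ is the halting instruction, $\mathcal M_{c_e}$ halts.

Otherwise, $J$ reading steps lead to $(a,b)=(J+1,0)$ and select the triple for $\ell$ and $J\bmod D$. A pass through the writing loop can be completed whenever $a\ge d+1$ at its start, and changes $(a,b)$ by $(-d,\mu(d,k))$. Exactly $J/d$ passes are made. They end in state $[\ell',0]$ with $(a,b)=(1,J')$, where $J'$ is given by (1). So one step of $\mathcal K_e$ has been simulated.

*Arbitrary configurations.* Reading steps decrease $b$, and complete passes through a writing loop decrease $a$. An infinite run must therefore leave a writing loop at some time. At that moment $a<2$, and also $a\ge1$ because the last step was a B-step. Since the run continues with a B-step, $b\ge1$. The configuration is thus regular, and yields an infinite run of $\mathcal K_e$.

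Finally, let $q_*=[\ell_0,0]$, where $\ell_0$ begins line 1. Let $n_m=2\cdot3^{\pi^m}$, where $\pi$ is the prime assigned to $X$. The claims now follow from Lemma 3.1. ∎

### 3.3 Step 3: Hydra Assembly

Number the states of $\mathcal M$ by $0,\dots,h-1$, and put
$$\kappa_q=2^q,\qquad g=2^h.$$
A nonzero difference of two powers of $2$ determines both powers, and all differences of the $\kappa_q$ lie strictly between $-g/2$ and $g/2$. Hence:

$$\text{if }\varepsilon\not\equiv0\pmod g,\text{ at most one pair }(q,\tilde q)\text{ has }\kappa_{\tilde q}-\kappa_q\equiv\varepsilon\pmod g.\tag{2}$$

Define the positions
$$
E_q(w)=\begin{cases}(w,\ w-(g-\kappa_q))&\text{if }q\in Q_A,\\ (w-(g-\kappa_q),\ w)&\text{if }q\in Q_B.\end{cases}
$$

**Definition 3.2 (the Hydra $H_v$).** The two *main rules* of $H_v$ are
$$
\begin{aligned}
(\mathrm A)\quad& x>y\land y\ge2g &&:\ (x+v,\ y-2g),\\
(\mathrm B)\quad& x\le y\land x\ge36g &&:\ (x-36g,\ y-12g).
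\end{aligned}
$$
Its *table rules* are
$$
\begin{aligned}
(\mathrm A_q)\quad& y=\kappa_q\land x\ge2g &&:\ E_{\tau_A(q)}(x),\\
(\mathrm B_{q,j})\quad& x=3jg+\kappa_q\land x\le y\land y\ge2g &&:\ E_{\tau_B(q,\,2j\bmod12)}(y-jg).
\end{aligned}
$$
There is a rule $(\mathrm A_q)$ for every $q\in Q_A$. There is a rule $(\mathrm B_{q,j})$ for every $q\in Q_B$ and $0\le j<12$ for which $\tau_B(q,2j\bmod12)$ is defined.

As $0<\kappa_q<g$, the conditions are pairwise exclusive. Every table rule leads to a position $E_q(w)$ with $w\ge2g$. For $(\mathrm B_{q,j})$ with $j\ge1$, this holds because $y\ge x>3jg$.

The configuration $(q,n)$ will be represented by $E_q(g(n+1))$, whose shorter head has length $gn+\kappa_q$.

**Example 3.1.** Apply the definition to a machine with a single state $0\in Q_A$, so that $\kappa_0=1$ and $g=2$. For $v=2$, the moves
$$(10,9)\mapsto(12,5)\mapsto(14,1)\mapsto(14,13)$$
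represent the multiplication of $4$ by $3/2$.

Since termination concerns all positions, the next lemma does not assume that $g$ divides $w$.

**Lemma 3.3.** *Let $c\ge3$ be odd, $v=(c-2)g$, $q\in Q$ and $w\ge2g$. Write*
$$w-g+\kappa_q=gn+\kappa,\qquad 0\le\kappa<g,\tag{3}$$
*so that $n\ge1$. Suppose that $\kappa=\kappa_{\tilde q}$ for a state $\tilde q$ in the same part of $Q$ as $q$, and that $\mathcal M_c$ moves from $(\tilde q,n)$ to $(q',n')$. Then the play from $E_q(w)$ reaches*
$$E_{q'}\bigl(w+g(n'-n)\bigr)$$
*by a sequence of moves ending with a table rule. In all other cases the play is finite.*

*Proof.* Let $q\in Q_A$. Rule (A) preserves $x>y$ and applies $\lfloor n/2\rfloor$ times. It leads to
$$x=w+(c-2)g\lfloor n/2\rfloor,\qquad y=g\,(n\bmod2)+\kappa.$$
A further rule applies iff $n$ is even and $\kappa=\kappa_{\tilde q}$ for some $\tilde q\in Q_A$. In this case $n'=cn/2$, so $x=w+g(n'-n)$, and $(\mathrm A_{\tilde q})$ gives the claimed position.

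Let $q\in Q_B$, and write $n=36l+i$ with $0\le i<36$. Rule (B) preserves $x\le y$ and applies $l$ times. It leads to
$$x=gi+\kappa,\qquad y=w-12gl.$$
Here $y\ge2g$, since $y=w$ if $l=0$ and $y-x\ge24g$ otherwise. A further rule applies iff $i=3j$ for some $j$, $\kappa=\kappa_{\tilde q}$ for some $\tilde q\in Q_B$, and $\tau_B(\tilde q,2j\bmod12)$ is defined.

If $i=3j$, then $2n/3=24l+2j\equiv2j\pmod{12}$. So a rule applies exactly when the hypothesis of the lemma holds. In that case
$$y-jg=w-g(12l+j)=w+g(n'-n),$$
and $(\mathrm B_{\tilde q,j})$ gives the claimed position. ∎

*Proof of Theorem 3.1.* Take the machine of Lemma 3.2, and put
$$v_e=(c_e-2)g,\qquad z_m=E_{q_*}(g(n_m+1)).$$
Claim 1 holds by Definition 3.2.

If $w=g(n+1)$, then $\tilde q=q$ in Lemma 3.3. Hence the play from $E_q(g(n+1))$ follows the run from $(q,n)$, uses at least one move for each step, and is finite iff the run is. With Lemma 3.2, this proves claim 3. It also shows that $H_{v_e}$ does not terminate if $\varphi_e$ is not total.

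Now let $\varphi_e$ be total, and suppose that there is an infinite play. Rule (A) preserves $x>y$ and decreases $y$, while rule (B) preserves $x\le y$ and decreases $x$. So the play uses a table rule. By Lemma 3.3, it then passes through an infinite sequence of positions $E_{q_i}(w_i)$, where all $w_i\ge2g$ have the same residue $\varepsilon$ modulo $g$.

If $\varepsilon=0$, these positions represent an infinite run of $\mathcal M_{c_e}$, contrary to Lemma 3.2.

Let $\varepsilon\ne0$. Write $\tilde q_i$ and $n^{(i)}$ for the state $\tilde q$ and the number $n$ of Lemma 3.3 at $E_{q_i}(w_i)$. By (3),
$$\kappa_{\tilde q_i}-\kappa_{q_i}\equiv\varepsilon\pmod g.$$
By (2), the pair $(q_i,\tilde q_i)$ is therefore the same for all $i$. Now (3) gives $w_{i+1}-w_i=g(n^{(i+1)}-n^{(i)})$. Comparing with Lemma 3.3, either $n^{(i+1)}=c_en^{(i)}/2$ for all $i$, or $n^{(i+1)}=2n^{(i)}/3$ for all $i$. Neither is possible for positive integers, since the exponent of $2$, respectively $3$, would decrease forever. This proves claim 2. ∎

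## 4 Expressive Power and Herbrand Complexity

We abbreviate $S_{H_v}$ and $\mathbf P_{H_v}$ by $S_v$ and $\mathbf P_v$. Each $\mathbf P_v$ is cut-free and has one proof symbol, two parameters and at most one call in each case.

**Theorem 4.1.** *The set*
$$\{v:\mathbf P_v\text{ is a proof schema}\}=\{v:S_v\text{ has a proof schema}\}$$
*is $\Pi^0_2$-complete.*

*Proof.* The sets are equal by Proposition 2.2 and belong to $\Pi^0_2$ by Proposition 2.1. By Theorem 3.1, the map $e\mapsto v_e$ reduces the $\Pi^0_2$-complete set of indices of total functions to them. ∎

In particular, from any semi-proof schema we can compute a number $v$ such that it is a proof schema iff $\mathbf P_v$ is one.

For the comparison with inductive calculi, let $S_v^N$ be the sequent $\Gamma_{H_v},Nx,Ny\vdash P(x,y)$, where $N$ is the natural number predicate. Call a calculus *sound* if it proves $S_v^N$ only when this sequent is true in $\mathfrak N$ for every interpretation of $P$. This covers $\mathsf{LKID}$ and $\mathsf{CLKID}^\omega$, also with further inductive definitions and true arithmetical axioms.

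**Corollary 4.1.** *For every sound calculus with a recursively enumerable set of theorems, there are infinitely many $v$ such that $\mathbf P_v$ is a proof schema but the calculus does not prove $S_v^N$.*

*Proof.* The numbers $v$ for which $S_v^N$ is provable form a recursively enumerable set. By Proposition 2.2, it is contained in the set of Theorem 4.1. If the difference were finite, the latter set would be recursively enumerable too. ∎

The same argument applies to the arithmetical sentences "$H_v$ terminates". Infinitely many true ones are unprovable in Peano arithmetic, and likewise in ZFC if ZFC proves only true $\Pi^0_2$ sentences.

**Theorem 4.2.** *For every total computable function $f$ there is a number $v$ such that $\mathbf P_v$ is a proof schema and, for all $n\ge|z_0|$,*
$$\max_{|z|\le n}\mathrm{HC}_{H_v}(z)\ge f(n).$$

*Proof.* Choose $e$ with $\varphi_e(m)=\max\{f(i):i\le|z_{m+1}|\}$ for all $m$, and put $v=v_e$. As $\varphi_e$ is total, $\mathbf P_v$ is a proof schema. Given $n$, choose $m$ with $|z_m|\le n<|z_{m+1}|$. By Proposition 2.2 and Theorem 3.1,
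$$\mathrm{HC}_{H_v}(z_m)=\mathrm{len}_{H_v}(z_m)\ge\varphi_e(m)\ge f(n).\qquad∎$$

This bound is a property of the end-sequent. It cannot be avoided by choosing another schema, adding parameters, or changing the method of Herbrand extraction.

## 5 Decidable Cases

The results of Section 4 depend on the second parameter and on the single term $x+v$. Both are necessary, even with many labels and branching calls.

**Theorem 5.1.** *Canonicity is decidable for each of the following classes of point transition systems:*

1. *Every label has one parameter.*
2. *Every label has at most two parameters, and every argument of a recursive call is a numeral or has the form $x-i$ for a parameter $x$.*

*For a fixed skolemized, prenex proof schema without quantified cuts in either class, the Herbrand system evaluated at arguments at most $n$ has polynomially many substitutions in $n$.*

*Proof.* Let $K$ bound the length of all terms in conditions and calls.

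*Class 1.* Each condition has a constant truth value on arguments $n>K$. On these arguments, each term is either a constant at most $K$ or equal to $n+i$ for a fixed integer $i$. If a recursive call enabled there has argument $n+i$ with $i\ge0$, then
$$n\Rightarrow n+i\Rightarrow n+2i\Rightarrow\cdots,$$
and the system is not canonic. Otherwise, all steps from $n>K$ decrease, and all steps from $n\le K$ end at most at $2K$. An infinite path then exists iff $\Rightarrow$ has a cycle in $\{0,\dots,2K\}$, which is decidable.

*Class 2.* The maximum of $K$ and the coordinates never increases along $\Rightarrow$. So an infinite path exists iff there is a cycle, and this maximum has a constant value $m$ on a cycle. The case $m=K$ is a finite check.

For $m>K$, the tuples on the cycle have the form $(m)$, $(m,i)$ or $(i,m)$ with $i\le m$. A set of such tuples is described by three subsets of $\{0,\dots,m\}$. The relation $\Rightarrow$ is first-order definable from order and successor. Thus the assertion

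> for some $m>K$ there is a nonempty set of tuples with maximum $m$, each of which has a $\Rightarrow$-successor in the set

is a sentence of the weak monadic second-order theory of $(\mathbb N,<)$. This theory is decidable [3].

*The size bound.* In a canonic system of either class, a recursive call never raises the maximum of $2K$ and the arguments. A branch of the evaluation contains boundedly many non-recursive calls, and each raises this maximum by at most $K$. All arguments are therefore at most $n+O(1)$, and only $O(n^2)$ distinct calls occur.

A substitution of the Herbrand system assigns to each quantified variable one of finitely many terms of the schema, evaluated at one of these calls [10, Section 3]. A formula with $\beta$ quantifiers therefore receives $O(n^{2\beta})$ substitutions. ∎

The Hydra of Example 2.1 belongs to class 2. It also differs from $H_v$ in never comparing its heads. We do not know whether comparisons can be removed from Theorem 3.1. The following encoding, of a kind familiar from loop termination (cf. [1, 4]), shows that the remaining class is not simple.

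**Example 5.1.** Consider the Hydra
$$y\ge2:(x+1,y-2),\qquad y=0\land x>0:(0,x),\qquad y=1\land x>0:(x+1,x).$$
The first rule preserves $n=2x+y$ and can be repeated only finitely often. The second replaces $n$ by $n/2$, and the third replaces it by $(3n+1)/2$. A play stops exactly when $n\le1$. So the associated semi-proof schema is a proof schema iff the Collatz conjecture holds.

## 6 Conclusion

The separation from $\mathsf{LKID}$ in [10] extends to every sound recursively enumerable calculus, without additional proof symbols, parameters or cuts (Corollary 4.1). Within the same fragment, recognizing proof schemata is as hard as in general (Theorem 4.1), and no computable function bounds the growth of Herbrand complexity for all end-sequents (Theorem 4.2). Consequently, any sound and effectively checkable format for certifying canonicity must miss some schemata with one symbol and two parameters. The number two is optimal (Theorem 5.1).

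Two questions remain. Our table is derived from a universal machine and is large, so it would be interesting to find a Hydra with few rules whose termination is true but unprovable in Peano arithmetic. It is also open whether termination is decidable for 2-Hydras that never compare their heads.

## References

1. A. M. Ben-Amram. Mortality of iterated piecewise affine functions over the integers: decidability and complexity. *Computability* 4(1):19–56, 2015.
2. S. Berardi and M. Tatsuta. Explicit induction is not equivalent to cyclic proofs for classical logic with inductive definitions. *Logical Methods in Computer Science* 15(3), 2019.
3. J. R. Büchi. Weak second-order arithmetic and finite automata. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 6:66–92, 1960.
4. M. Carelli. Loop termination and generalized Collatz sequences. *ICALP 2026*, LIPIcs 374, article 175.
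5. D. M. Cerna, A. Leitsch and A. Lolić. Schematic refutations of formula schemata. *Journal of Automated Reasoning* 65:599–645, 2021.
6. D. M. Cerna and A. Lolić. Proof schemata for theories equivalent to PA: on the benefit of conservative reflection principles. arXiv:1711.10994.
7. J. H. Conway. Unpredictable iterations. *Proceedings of the 1972 Number Theory Conference*, Boulder, 49–52.
8. S. A. Kurtz and J. Simon. The undecidability of the generalized Collatz problem. *TAMC 2007*, LNCS 4484, 542–553.
9. A. Leitsch, A. Lolić and S. Mahler. Towards an analysis of proofs in arithmetic. arXiv:2506.05837.
10. A. Leitsch, A. Lolić and S. Mahler. Schemata, cyclic proofs and Herbrand systems. arXiv:2606.23040.
11. M. L. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
12. *On the termination of linear constraint loops*. Preprint, arXiv:2612.20477.
13. *Termination is undecidable for linear constraint loops over the integers*. Preprint, arXiv:2612.41275.
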